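# On Learning Verifiers with Hidden Linear Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier for Chain-of-Thought reasoning has to learn background facts that proofs use without stating. Balcan, Blum, Li and Sharma gave a linear model of this task, in which a step is valid if it lies in the span of the premises and of a hidden $r$-dimensional subspace of $\mathbb R^d$. They showed how to learn online without accepting any faulty proof when the premises are orthogonal to the hidden subspace. We ask how many faulty proofs must be accepted without orthogonality, and what it costs to accept no more than necessary.

The least number compatible with a finite mistake bound is exactly $N=r(d-r)$. At this budget, for $\rho=\min(r,d-r)\ge2$, the optimal total number of mistakes is within a factor of 10 of the number of standard Young tableaux of the $r\times(d-r)$ rectangle. With no budget it is $\Theta(N\log\rho)$, which is also the order of the VC dimension. We determine the tradeoff between these extremes up to constants in the exponent. Our main upper bound extends to all verifiers computed by arithmetic operations and equality tests.

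## 1 Introduction

Whether a reasoning step is legitimate usually depends on more than the problem statement. It may follow from the premises only when they are combined with facts that an expert takes for granted. A learned verifier never sees these facts in isolation. It sees only which conclusions the expert accepts from which premises.

Balcan, Blum, Li and Sharma [BBLS25, last example of Appendix B] model this with linear algebra. The premises span a subspace $U\subseteq\mathbb R^d$, the hidden axioms span a subspace $W$, and a step $v$ is valid when $v\in U+W$. They treat two special cases in the online setting. If every $U$ is orthogonal to $W$, their learner makes at most $\dim W$ mistakes and never accepts a faulty step. If $\dim W=1$, they remove orthogonality and make at most $d+1$ mistakes, some of which may be false acceptances.

Some false acceptances are unavoidable. Take a hidden line $W$ in the plane, one premise $u$, and a step $v$ independent of $u$. The step is valid unless $W$ is the line through $u$. A learner that insists on soundness must therefore reject such steps forever. This suggests the question we study.

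> How many faulty proofs must a verifier accept in order to learn $r$ hidden axioms, and how many correct proofs must it reject if it accepts few faulty ones?

The answer is given by two invariants of the Grassmannian, the variety of all candidates for $W$. Its *dimension* is the number of faulty proofs that must be accepted. Its *degree* is, up to a constant, the total number of mistakes of the best learner that accepts only that many.

### 1.1 Contributions

Let $N=r(d-r)$ and $\rho=\min(r,d-r)$, and let $\Delta$ be the number of standard Young tableaux of the $r\times(d-r)$ rectangle. Table 1 summarizes the results.

- We show that the optimal mistake bound and the VC dimension are both $\Theta(N\log\min(\rho+1,|F|))$ over every field $F$ (Theorem 3.6). This also gives the optimal sample complexity in the simple verification (SVPAC) model of [BBLS25].
- Over infinite fields, a finite mistake bound is possible exactly when at least $N$ faulty proofs may be accepted. We bound the optimum from both sides for every larger budget (Theorem 4.1).
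- Over $\mathbb R$ and $\mathbb C$, for $\rho\ge 2$, the optimum at budget $N$ lies between $\Delta$ and $10\Delta$ (Theorem 4.2). For two hidden axioms, $\Delta$ is a Catalan number.
- Our algorithm applies to any verifier class with $N$ parameters that is evaluated by $t$ arithmetic operations and equality tests, and makes $O(Nt)$ mistakes (Theorem 3.2 and Appendix A).

| Number $k$ of faulty proofs that may be accepted | Optimal total number of mistakes |
|---|---|
| $k<N$ | $\infty$ |
| $k=N$ | $\Theta(\Delta)$ |
| $k=N+J-1$, where $1\le J\le N\log\rho$ | between $ck\rho^{cN/J}$ and $3k\rho^{N/J}$ |
| larger $k$, or no budget | $\Theta(N\log\rho)$ |

*Table 1: Results over $\mathbb R$ for $\rho\ge2$. Here $c>0$ is an absolute constant.*

### 1.2 Related work

*Learning verifiers.* The closest work is the example of [BBLS25] described above. Balcan, Blum, Fragkia, Li and Sharma [BBFLS26] introduce the soundness budget model that we use. They characterize its optimal mistake bound by a variant of the Littlestone dimension and compute it for several classes. Their general numerical bounds are in terms of the size of the class, which is infinite here. We are not aware of an earlier mistake bound polynomial in $r$ and $d$ without orthogonality.

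*Algebraic concept classes.* Classes defined by polynomial equalities have finite Littlestone dimension, because algebraically closed fields are stable [CF19]. Bhaskar [Bha21] studies the growth exponent of the associated tree shatter function, a relative of our threshold. Guingona, Kolesnikov, Nierwinski and Soucy [GKNS21] show that zero sets from an $n$-dimensional linear space of functions have Littlestone dimension $n-1$. Linearizing even a single determinantal test on $W$ takes $n=\binom dr$, which can be exponential in $d$.

Upper bounds on the *VC dimension* of order "parameters times log degree" are classical [Hei83, GJ95, RBG01]. We obtain this order for online learning, and show that subspace verifiers need the logarithm.

*Techniques.* Our algorithm combines Heintz's use of Bézout's inequality for counting zero patterns [Hei83] with the binomial weights of Cesa-Bianchi, Freund, Helmbold and Warmuth [CFHW96]. The treatment of the budget follows work on learning with abstentions [SZB10, ZC16]. Our lower bounds use the dense graphs with large induced matchings of Alon, Moitra and Sudakov [AMS12], and the theorem of Mukhin, Tarasov and Varchenko on real Wronskians [MTV09a, MTV09b].

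## 2 Setup and Definitions

Fix a field $F$ and integers $1\le r<d$, and put $s=d-r$. Thus $N=rs$ and $\rho=\min(r,s)$. A standard tableau is determined by the row of each entry, and also by the column of each entry, so $\Delta\le\rho^N$. Logarithms are in base 2.

A *problem* $x_0$ is a finite list of premises in $F^d$, with span $U$. A *trace* is a sequence of steps $x_1,\dots,x_T\in F^d$. For an $r$-dimensional subspace $W$, define
$$h_W(x_0,(x_1,\dots,x_i))=\mathrm{YES}\iff x_i\in U+W .$$
Let $H_{r,d}$ be the class of these verifiers. We call an input to a verifier a *query*, and for $H_{r,d}$ we write it as $(U,v)$. Our upper bounds allow any number of premises, and our lower bounds use at most $s$.

In each round of the online model, the learner receives a problem and a trace and predicts the location of the first faulty step, with $\infty$ meaning that there is none. The true location is then revealed. A prediction that is too late is a *soundness mistake*, and one that is too early is a *completeness mistake*.

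**Definition 2.1** ([BBFLS26]). $M(H,k)$ is the least $m$ such that some deterministic learner makes at most $m$ mistakes, of which at most $k$ are soundness mistakes, on every sequence labeled by a verifier in $H$. It is $\infty$ if there is no such $m$. We write $M(k)=M(H_{r,d},k)$, and $k=\infty$ means that there is no budget.

**Remark 2.2.** As observed in [BBFLS26], it suffices to design a learner for single queries that changes state only after mistakes. Run it on every prefix of the trace. If the predicted and true locations differ, the earlier of the two is a prefix with known label on which the learner made a mistake of the same type. Update on that prefix. Our upper bounds thus hold for traces of any length. Our lower bounds use traces of length one. In particular, $M(\infty)$ is the Littlestone dimension of $H_{r,d}$, which is at least its VC dimension [Lit88].

## 3 Verification with Two-Sided Error

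**Goal:** We first minimize the total number of mistakes. Our algorithm also respects a soundness budget, which we will use in Section 4.

The algorithm covers the remaining verifiers by finitely many irreducible varieties over the algebraic closure $\bar F$. Each variety votes as its generic point does. A variety that votes wrongly is replaced by varieties of smaller dimension.

**Definition 3.1** (test degree). Let $(h_p)_{p\in P}$ be verifiers indexed by an irreducible affine or projective variety $P$ over $\bar F$. The family has *test degree* $D\ge1$ if the following holds for every query $z$ and every irreducible closed $Z\subseteq P$. There are a label $\mathrm{vote}(Z,z)$ and a polynomial $f$ of degree at most $D$, homogeneous in the projective case and not identically zero on $Z$, such that
$$h_p(z)=\mathrm{vote}(Z,z)\quad\text{for all }p\in Z\text{ with }f(p)\ne0 .$$

Fix such an $f$ for each pair, and let $\mathrm{cut}(Z,z)$ be the set of irreducible components of $Z\cap\{f=0\}$. Each has dimension $\dim Z-1$. By Bézout's inequality [Hei83], their degrees sum to at most $D\deg Z$. If $Z$ is a point, the cut is empty.

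For a finite multiset $\mathcal V$ of varieties and a label $y$ for $z$, let $\mathcal V^y$ be obtained by replacing each member that does not vote $y$ by its cut. If $\mathcal V$ covers the target and $y$ is the true label, then $\mathcal V^y$ covers the target.

Write $B(m,e)=\sum_{i=0}^e\binom mi$, with $B(m,-1)=0$. For $m\ge 1$ and $e\ge 0$, Pascal's rule gives $B(m,e)=B(m-1,e)+B(m-1,e-1)$.

> **Algorithm 1: Weighted Vote of Irreducible Components**
>
> **Input:** a budget $k$ and an integer $m_0$. Set $\mathcal V=\{P\}$, $m=m_0$ and $b=k+1$.
>
> 1. Given a query $z$, compute for each label $y$
> $$w^y=\sum_{Z\in\mathcal V}\deg(Z)\,D^{\dim Z}\,B\big(m-1,\ \dim Z-\mathbb I[\mathrm{vote}(Z,z)\ne y]\big).$$
> 2. Predict YES if $w^{\mathrm{NO}}<B(m-1,b-1)$, and NO otherwise.
> 3. After a mistake with true label $y$, set $\mathcal V\leftarrow\mathcal V^y$ and $m\leftarrow m-1$. If $y=\mathrm{NO}$, also set $b\leftarrow b-1$.

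**Theorem 3.2.** Let $H$ be contained in a family of test degree $D$ indexed by a variety of dimension $N$ and degree $\Delta$, and put $\Gamma=\Delta D^N$. For every integer $k\ge N$,
$$M(H,k)\le k+(k+1)\,\Gamma^{1/(k-N+1)} .$$
In particular, $M(H,\infty)\le3(N+\lceil\log\Gamma\rceil)+2$.

*Proof.* Let $J=k-N+1$, and let $m_0$ be the least integer greater than $k+(k+1)\Gamma^{1/J}$. Define
$$w=\sum_{Z\in\mathcal V}\deg(Z)\,D^{\dim Z}B(m,\dim Z).$$
We show that Algorithm 1 maintains $w<B(m,b)$.

*The invariant holds initially.* For $0\le i\le N$ we have $i+J\le k+1$, so
$$\binom{m_0}{i+J}\Big/\binom{m_0}{i}=\prod_{l=i+1}^{i+J}\frac{m_0-l+1}{l}\ge\Big(\frac{m_0-k}{k+1}\Big)^J>\Gamma .$$
Summing over $i$ gives $B(m_0,k+1)>\Gamma B(m_0,N)=w$.

*The invariant is preserved.* Pascal's rule gives $w^{\mathrm{YES}}+w^{\mathrm{NO}}=w$. By Bézout's inequality, the weight after an update with label $y$ is at most $w^y$. After a soundness mistake it is therefore less than $B(m-1,b-1)$. After a completeness mistake it is at most
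$$w-w^{\mathrm{NO}}<B(m,b)-B(m-1,b-1)=B(m-1,b).$$

*Mistake bound.* Since $\mathcal V$ covers the target, $w\ge1$. As $B(0,b)=B(m,0)=1$, the invariant forces $m\ge1$ and $b\ge1$ at all times. So there are at most $m_0-1$ mistakes and at most $k$ soundness mistakes. For the last claim, take $k=N+\lceil\log\Gamma\rceil$. ∎

The Grassmannian of $r$-dimensional subspaces of $\bar F^d$ is embedded in projective space by sending a basis $w_1,\dots,w_r$ to $w_1\wedge\dots\wedge w_r$. It is irreducible, of dimension $N=rs$ and degree $\Delta$ [EH16, Chapters 3–4]. This agrees with the notation of Theorem 3.2.

**Lemma 3.3.** $H_{r,d}$ is contained in a family of test degree 1 indexed by the Grassmannian.

*Proof.* Extending scalars to $\bar F$ does not change whether $v\in U+W$.

We claim that for every subspace $Y$ and every point $W_0$ of the Grassmannian, there is a linear form $f$ with $f(W_0)\ne0$ such that
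$$f(W)\ne0\implies\dim(Y+W)\ge\dim(Y+W_0).$$
Let $e=\dim(Y+W_0)-\dim Y$. Choose linear functionals $\varphi_1,\dots,\varphi_r$ that are independent on $W_0$, with the first $e$ vanishing on $Y$. The determinant $f(W)=\det(\varphi_i(w_j))$ is linear in $w_1\wedge\dots\wedge w_r$. If it is nonzero, then $\varphi_1,\dots,\varphi_e$ are independent on $W$, which proves the claim.

Given $Z$ and $(U,v)$, let $U'=U+\langle v\rangle$. Let $a$ and $a'$ be the maxima over $W\in Z$ of $\dim(U+W)$ and $\dim(U'+W)$.

If $a'=a$, vote YES and apply the claim to $Y=U$ and a point of $Z$ attaining $a$. For $W\in Z$ with $f(W)\ne0$ we get $\dim(U+W)\ge a'\ge\dim(U'+W)$, so $v\in U+W$.

If $a'>a$, vote NO and apply the claim to $Y=U'$ and a point of $Z$ attaining $a'$. For $W\in Z$ with $f(W)\ne0$ we get $\dim(U'+W)>a\ge\dim(U+W)$, so $v\notin U+W$. ∎

**Lower Bounds.** Theorem 3.2 now gives $M(\infty)=O(N\log(\rho+1))$. We next show that the logarithm is necessary, although the class has only $N$ parameters. The idea is to store many permutations in a matrix and read them with determinants.

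For $A\in F^{s\times r}$, let $W_A=\{(x,Ax):x\in F^r\}$. We say that $A$ accepts a query if $h_{W_A}$ does. For a set of cells $E\subseteq[s]\times[r]$, call $Q\subseteq E$ a *diagonal of $E$* if $(i,j')\notin E$ whenever $(i,j)$ and $(i',j')$ are distinct cells of $Q$. In graph terms, $Q$ is an induced matching. Its cells lie in distinct rows and columns, and its subsets are also diagonals.

**Lemma 3.4.** There are queries with at most $s$ premises that implement the following tests.

- **(T1)** For any nonzero $a\in F^s$, any $b\in F^r$ and any matrix $C$: $A$ accepts if and only if $a^\top(A-C)b\ne0$.
- **(T2)** For any nonempty diagonal $Q$ of $E$ and any $\alpha\in F$: among matrices with prescribed entries outside $E$, $A$ accepts if and only if $\alpha$ does not appear on $Q$.

*Proof.* Let $L\in F^{p\times s}$ have rank $p$, and let $R\in F^{r\times p}$. Put
$$U=\{(Rx,\ CRx+y):x\in F^p,\ y\in\ker L\},\qquad v=(0,y_0),$$
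where $Ly_0=\mathbf 1$ is the all-ones vector. Then $\dim U\le s$. We have $v\in U+W_A$ if and only if $y_0=(C-A)Rx+y$ for some $x$ and some $y\in\ker L$. This holds if and only if $\mathbf 1$ is in the column space of $L(A-C)R$.

The case $p=1$ is (T1). For (T2), let $L$ and $R$ select the rows and columns of $Q$ in matching order. Let $C$ have the prescribed entries outside $E$ and the value $\alpha$ on $E$. Then $L(A-C)R$ is diagonal, with entries $A_{ij}-\alpha$ for $(i,j)\in Q$. ∎

The next lemma is the coding construction of [AMS12, Section 2.2]. We include a proof with the parameters we need.

**Lemma 3.5.** Let $\rho\ge2$. There are a power of two $t\ge\max(2,\rho^{1/36})$ and a set $E\subseteq[s]\times[r]$ with $|E|\ge N/8$ that can be partitioned into diagonals of size $t$.

*Proof.* It suffices to construct such a set of density at least $1/2$ in an $n\times n$ block, for some $n\le\rho$. Disjoint copies of the block cover at least a quarter of the matrix, and a diagonal within a block remains a diagonal. If $\rho<8$, take $n=t=2$ and the main diagonal.

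Otherwise let $\ell=\lfloor\log_8\rho\rfloor$ and $n=8^\ell\ge\sqrt\rho$. Index rows and columns by $[8]^\ell$. Include the cell $(a,b)$ if $a$ and $b$ agree in fewer than $\ell/4$ coordinates. The expected number of agreements is $\ell/8$, so the density is at least $1/2$ by Markov's inequality.

Let $\mathcal C\subseteq\mathbb F_2^\ell$ be a maximal linear code whose nonzero words have weight at least $\ell/4$. By maximality, the Hamming balls of radius $\ell/4$ around codewords cover $\mathbb F_2^\ell$. Each has at most $2^{0.82\ell}$ points, by the entropy bound. Hence $t=|\mathcal C|\ge2^{\ell/6}\ge\rho^{1/36}$.

A codeword acts on $(a,b)$ by swapping $a_i$ and $b_i$ for each $i$ in its support. This preserves the number of agreements. For distinct codewords $c,c'$, the row of $c\cdot(a,b)$ and the column of $c'\cdot(a,b)$ agree on the support of $c+c'$, so the cell where they meet is not included. Thus the orbits of included cells are diagonals of size $t$. ∎

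**Theorem 3.6.** Over every field, both $M(\infty)$ and $\mathsf{VCDim}(H_{r,d})$ are $\Theta\big(N\log\min(\rho+1,|F|)\big)$.

*Proof.* *Upper bound.* We have already shown $M(\infty)=O(N\log(\rho+1))$. If $F$ is finite, there are at most $4|F|^N$ subspaces of dimension $r$, so the halving algorithm makes $O(N\log|F|)$ mistakes.

*Lower bound.* The $N$ tests $A_{ij}\ne0$ of type (T1) are shattered. This settles $\rho=1$. For $\rho\ge2$, take $E$ and $t$ from Lemma 3.5, and let $u$ be the largest integer with $4^u\le\min(t,|F|)$. Since $t\ge\rho^{1/36}$, it suffices to shatter $Nu/16$ queries when $u\ge1$.

Set all entries outside $E$ to zero. Put $q=2^u$ and split $E$ into diagonals of size $q^2$. Identify each diagonal with the plane $\mathbb F_q^2$, and encode the elements of $\mathbb F_q$ by $u$ bits. Choose distinct nonzero values $\alpha_{\sigma,i}\in F$ for $\sigma\in\mathbb F_q$ and $i\in[q/2]$. For each diagonal, each value $\alpha_{\sigma,i}$ and each $j\in[u]$, take the test (T2) for that value on the set
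$$\{(x,y):\text{ bit }j\text{ of }y-\sigma x\text{ is }1\}.$$
There are $|E|u/2\ge Nu/16$ tests.

Fix any desired answers. On each diagonal, they specify a line of slope $\sigma$ for every value $\alpha_{\sigma,i}$. The answers are realized if we place each value at one point of its line, using distinct points, and fill the other cells with zero.

Such a placement exists by Hall's theorem. A set of values involving $p$ slopes has at most $pq/2$ members. Lines of different slopes meet in one point, so the lines of these values cover at least $pq-\binom p2\ge pq/2$ points. ∎

Recall that an SVPAC learner receives i.i.d. traces labeled with their first faulty step. With probability $1-\delta$, it must output a verifier that mislabels at most an $\epsilon$ fraction of new traces.

**Corollary 3.7.** For infinite $F$, $\epsilon,\delta\le1/100$ and every maximum trace length $T\ge1$, the SVPAC sample complexity of $H_{r,d}$ is
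$$\Theta\Big(\frac{N\log(\rho+1)+\log(1/\delta)}{\epsilon}\Big).$$

*Proof.* On one-step traces, apply the lower bound $\Omega((\mathsf{VCDim}+\log(1/\delta))/\epsilon)$ of [EHKV89].

For the upper bound we use Littlestone's conversion [Lit89]. Run Algorithm 1, with mistake bound $m$, on i.i.d. traces. Let $p_i$ be the error of its verifier before round $i$, and let $I_i$ indicate a mistake in that round. Then $\exp\sum_i(p_i/2-I_i)$ is a supermartingale, so $\sum_ip_i\le2(m+\ln(2/\delta))$ with probability $1-\delta/2$. After $O((m+\log(1/\delta))/\epsilon)$ rounds, one of the at most $m+1$ verifiers used has error at most $\epsilon/4$. By Chernoff bounds, the best of them on $O(\log((m+1)/\delta)/\epsilon)$ fresh traces has error at most $\epsilon$, with probability $1-\delta/2$. ∎

## 4 Verification with a Soundness Budget

**Goal:** We now minimize the total number of mistakes subject to making at most $k$ soundness mistakes.

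### 4.1 Mistake bounds for every budget

**Theorem 4.1.** Let $F$ be infinite. Then $M(k)<\infty$ if and only if $k\ge N$. For $k\ge N$, put $J=k-N+1$.

1. If $\rho=1$, then $M(k)=d-1$.
2. If $\rho\ge2$ and $J\le N\log\rho$, then $ck\rho^{cN/J}\le M(k)\le3k\rho^{N/J}$, for an absolute constant $c>0$.
3. If $\rho\ge2$ and $J\ge N\log\rho$, then $M(k)=\Theta(N\log\rho)$.

*Proof.* *Overview.* Theorem 3.2, Lemma 3.3 and $\Delta\le\rho^N$ give $M(k)\le3k\rho^{N/J}$. Using this at $J=\lceil N\log\rho\rceil$, together with Theorem 3.6, proves part 3.

If $\rho=1$, then $\Gamma=1$. The invariant of Algorithm 1 holds with budget $N$ and $m_0=N+1$, so $M(k)\le N=d-1$. The $N$ shattered entry tests give equality.

It remains to prove that $k\ge N$ is necessary, and the lower bound in part 2. Fix a learner with budget $k$ and a finite mistake bound $m$. Our adversary contradicts every prediction. It first forces $N$ soundness mistakes while leaving many permutations undetermined, and then uses those permutations against the remaining budget.

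*Forcing $N$ soundness mistakes.* Take $E$ and $t$ from Lemma 3.5, or $E=\emptyset$ if $\rho=1$. For each cell outside $E$, ask the tests $A_{ij}\ne\alpha$ for distinct values $\alpha$ until the learner accepts one. The label NO then fixes that entry. Next, for each diagonal in the partition of $E$, ask (T2) for distinct values until the learner has accepted $t$ times.

The history is always realizable. Place the values that received the label NO in their cells or diagonals, and fill all other cells with an unused value. Every round is a mistake, so the process ends. It produces exactly $N$ soundness mistakes, which proves $k\ge N$.

Assume now the hypotheses of part 2. Let $\mathcal A$ be the finite set of consistent matrices. They are fixed outside $E$, and each diagonal independently carries an arbitrary arrangement of $t$ known distinct values. The learner can make at most $J-1$ further soundness mistakes.

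*Stages.* The adversary maintains a nonempty set of consistent matrices, initially $\mathcal A$, which it may shrink at any time. A *stage of width $G$* uses $G$ disjoint nonempty subsets of the current set. Each comes with a query that, within the current set, is rejected exactly on that subset.

The adversary asks the first $G-1$ queries in turn. If the learner accepts one, the stage ends and the current set becomes the corresponding subset. If the learner rejects them all, the current set becomes the last subset. So a stage forces either a soundness mistake or $G-1$ completeness mistakes. If the adversary can run $2J$ stages of width at least $G$, then
$$m\ge J(G-1).\tag{1}$$
We show that (1) holds for some $G\ge\frac12t^{N/(192J)}$.

*Case $J\le N/64$.* Order the cells row by row. For $\xi\in E$, let $n_\xi$ be the number of cells of its diagonal at or after $\xi$. For $\xi\notin E$, let $n_\xi=1$. Once all earlier cells are fixed, cell $\xi$ has exactly $n_\xi$ possible values in $\mathcal A$. Give it weight $\log n_\xi\le\log t$. Since $t!\ge t^{t/2}$, the total weight is
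$$\Lambda=\frac{|E|}{t}\log(t!)\ge\frac N{16}\log t\ge4J\log t .$$
Cutting the order greedily gives $2J$ disjoint intervals, each of weight between $\Lambda/(4J)$ and $\Lambda/(2J)$. Each interval is a union of at most three intervals that are rectangles: part of a row, some full rows, and part of a row. Keep the heaviest, which has weight at least $\Lambda/(12J)$.

Process the kept rectangles in order. Before each one, fix all earlier cells to values that are still possible. The rectangle then has $\prod n_\xi\ge2^{\Lambda/(12J)}\ge t^{N/(192J)}$ possible fillings, and these partition the current set.

Consider one filling, represented by a matrix $C$, and vectors $a,b$ supported on the rows and columns of the rectangle. For each $A$ with a different filling, $a^\top(A-C)b$ is a nonzero bilinear form in $(a,b)$. There are finitely many such $A$ and $F$ is infinite, so some $a,b$ make all these forms nonzero. The resulting test (T1) is rejected exactly on the chosen filling. Thus each rectangle provides a stage of the required width.

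*Case $J>N/64$.* Let $g=\lfloor N\log t/(128J)\rfloor$ and $G=2^g\ge\frac12t^{N/(128J)}$. If $g=0$, then (1) is trivial. Otherwise $1\le g<\frac12\log t$, so
$$e:=\Big\lfloor\frac{\log t-1}{g}\Big\rfloor\ge\frac{\log t}{4g}.$$

On each diagonal, the adversary locates $t/2$ of the values, one at a time. When a value's turn comes, at least $t/2\ge G^e$ cells are unoccupied. Restrict the value to $G^e$ of them. Splitting the candidate cells into $G$ equal parts, with the test (T2) on each part, gives a stage of width $G$. After $e$ such stages the value is located. The total number of stages is
$$\frac{|E|}{2}\,e\ge\frac{N\log t}{64g}\ge2J .$$

*Conclusion.* Theorem 3.6 gives $m=\Omega(N\log\rho)=\Omega(J)$. With (1) and $t\ge\rho^{1/36}$, we get $m=\Omega(JG)=\Omega(J\rho^{2c'N/J})$ for an absolute constant $c'>0$. Finally, $k\le J(1+N/J)=O(J\rho^{c'N/J})$, because $\rho\ge2$. Hence $m=\Omega(k\rho^{c'N/J})$. ∎

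### 4.2 The mistake bound at the smallest budget

At $k=N$, Theorem 4.1 determines only the order of the logarithm of the mistake bound. We now determine the order of the bound itself.

**Theorem 4.2.** Let $F=\mathbb R$ or $\mathbb C$, and let $\rho\ge2$. Then
$$N+\Delta-1\le M(N)\le10\Delta .$$

We use two known results.

*Schubert calculus* [EH16, Chapters 1 and 4]. The Chow group of the complex Grassmannian has a basis of Schubert classes $[\lambda]$, one for each Young diagram $\lambda$ in the $r\times s$ rectangle $\square$. We index them so that $[\lambda]$ has dimension $|\lambda|$ and $[\square]$ is the whole Grassmannian. Every irreducible subvariety $Z$ has class $\sum_\lambda c_\lambda(Z)[\lambda]$, with nonnegative integer coefficients that are not all zero. By Pieri's rule, intersection with a hyperplane sends $[\lambda]$ to $\sum_\mu[\mu]$, where $\mu$ ranges over the diagrams obtained by removing one box from $\lambda$. If the hyperplane does not contain $Z$, it sends the class of $Z$ to the sum of the classes of the components of the intersection, with positive integer multiplicities.

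*Real Wronskians* [MTV09a; MTV09b, Corollary 6.3]. Identify $\mathbb C^d$ with the polynomials of degree less than $d$. The Wronskian of a basis of an $r$-dimensional subspace is a nonzero polynomial of degree at most $N$, determined by the subspace up to a scalar. For any $N$ distinct real numbers, exactly $\Delta$ subspaces have a Wronskian with these roots, and each of them has a real basis.

*Proof of Theorem 4.2.* *The learner.* Maintain $\mathcal V$ as in Algorithm 1, updating after mistakes. Predict YES if and only if all members of largest dimension vote YES. A soundness mistake cuts all these members and so lowers the largest dimension. Since $\mathcal V$ is never empty, there are at most $N$ soundness mistakes. Also, every mistake cuts at least one member.

*A potential function.* Let $\mathcal T_\lambda$ be the tree whose nodes are the chains that start at $\lambda$ and remove one box at a time. Its number of nodes satisfies $\nu_\lambda=1+\sum_\mu\nu_\mu$, with $\mu$ as in Pieri's rule. Define $\Phi(Z)=\sum_\lambda c_\lambda(Z)\nu_\lambda$. The cuts of Lemma 3.3 are hyperplane sections, so
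$$\sum_{Z'\in\mathrm{cut}(Z,z)}\Phi(Z')\le\sum_\lambda c_\lambda(Z)(\nu_\lambda-1)\le\Phi(Z)-1 .$$
Every mistake lowers $\sum_{Z\in\mathcal V}\Phi(Z)$ by at least one. Hence there are at most $\nu_\square$ mistakes.

*Counting nodes.* The tree $\mathcal T_\square$ has $\Delta$ leaves. Classify its nodes by the last diagram of the chain.

- The empty diagram and the single box each account for $\Delta$ nodes.
- A node with a nonrectangular diagram has at least two children, so there are fewer than $\Delta$ of these.
- A node whose diagram is a rectangle with both sides at least 2 has a nonrectangular child, so there are fewer than $\Delta$ of these too.

It remains to count single rows and single columns of length at least 2. Let $p_e$ be the number of nodes ending in a row of length $e$, so $p_1=\Delta$. After rotating $\square$ by a half turn, $p_e$ counts the standard tableaux with $r-1$ rows of length $s$ and one row of length $s-e$. The hook length formula gives, for $1\le e<s$,
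$$\frac{p_{e+1}}{p_e}=\frac{s-e}{rs-e}\cdot\frac{r+e}{e+1}\le\frac1r\cdot\frac{r+1}{2}\le\frac34 .$$
So $\sum_{e\ge2}p_e\le3\Delta$. Columns are symmetric, and therefore $\nu_\square\le10\Delta$.

*Lower bound.* Let $U_a$ be the $s$-dimensional space of polynomials of degree less than $d$ that are divisible by $(x-a)^r$. The Wronskian of $W$ vanishes at $a$ if and only if $U_a\cap W\ne0$, that is, if and only if $U_a+W\ne F^d$.

Let $\mathcal W$ be the countable family of subspaces whose Wronskians have $N$ distinct positive integer roots. Choose $v\in F^d$ outside the countably many proper subspaces $U_a+W$, where $W\in\mathcal W$ and $a$ is a root of its Wronskian. A target in $\mathcal W$ then rejects $(U_a,v)$ exactly when $a$ is a root.

Fix a learner with budget $N$ and a finite mistake bound. Ask $(U_a,v)$ for $a=1,2,\dots$, contradicting every prediction, until the learner has accepted $N$ times. The history is always realizable, since the roots found so far can be completed with larger integers. At the end the budget is exhausted, and $\Delta$ consistent subspaces $W_1,\dots,W_\Delta$ remain.

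For each $i$ there is a query rejected by $W_i$ and accepted by all the other $W_j$. To see this, choose a hyperplane $Y\supseteq W_i$ that contains no other $W_j$. Choose an $s$-dimensional $U\subseteq Y$ that is complementary in $Y$ to each $(r-1)$-dimensional space $Y\cap W_j$ with $j\ne i$. Both choices are possible because $F$ is infinite. Then $U+W_i\subseteq Y$, while $U+W_j=F^d$ for $j\ne i$. Any step outside $Y$ gives the query.

Ask these queries for $i=1,\dots,\Delta-1$ and label each YES. At query $i$ the subspace $W_i$ is still consistent, so the learner must reject. It makes $N+\Delta-1$ mistakes in all. ∎

**Remark 4.3.** For $r=2$ and $d\ge4$, we have $N=2d-4$ and $\Delta=\frac1{d-1}\binom{2d-4}{d-2}$. A budget of $2d-5$ permits no finite mistake bound. A budget of $2d-4$ gives $\Theta(4^d/d^{3/2})$ mistakes, and a budget of $3d$ gives $\Theta(d)$.

## 5 Discussion

When premises are orthogonal to the hidden axioms, the axioms can be learned with perfect soundness and $r$ mistakes. Once premises and axioms may interact, every learner with a finite mistake bound can be made to accept $r(d-r)$ faulty proofs. For $\rho\ge2$, insisting on this minimum costs exponentially many rejected correct proofs. Raising the budget by any fixed fraction makes the cost polynomial.

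Our bounds are information-theoretic. Algorithm 1 computes irreducible decompositions and may store exponentially many components, and we make no claim of polynomial running time. Our lower bounds use up to $d-r$ premises per problem, so the optimal tradeoff for much shorter problem statements remains open, as do the sharp constants in the exponent of Theorem 4.1.

## Appendix A: Examples

We apply Theorem 3.2 to two further classes. In both, $P$ is the affine space of $N$ parameters, which has degree 1. In both, a budget of $N$ soundness mistakes already gives a finite mistake bound.

**Example A.1** (Arithmetic verifiers). Suppose that on each query the verifier is given by a computation tree of depth at most $t$. Its inputs are the $N$ parameters and constants that may depend on the query. Each node adds, subtracts, multiplies, or branches on whether a computed value is zero.

Given an irreducible $Z$, follow the path that takes the zero branch exactly when the tested polynomial vanishes identically on $Z$. Let $f$ be the product of the other tested polynomials on this path. By irreducibility, $f$ is not identically zero on $Z$. Every point of $Z$ with $f\ne0$ follows the same path, and $\deg f\le t2^t$. Theorem 3.2 therefore gives a mistake bound of $O(Nt)$.

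This is an online counterpart of the $O(Nt)$ bound of Goldberg and Jerrum [GJ95] on the VC dimension. Their bound also allows order comparisons. Ours cannot, since thresholds on $\mathbb R$ have no finite mistake bound.

**Example A.2** (Hidden polynomial axioms). Let the premises, the steps and $r$ hidden axioms be complex polynomials of degree at most $e$ in $n$ variables. A step $g$ is valid if it vanishes at every common zero of the premises and the axioms. There are $N=r\binom{n+e}{n}$ parameters.

Add a variable $y$. The step is valid exactly when the premises, the axioms and $1-yg$ have no common zero. By Kollár's effective Nullstellensatz [Kol88], this holds exactly when $1$ is a sum of multiples of these polynomials, each multiple having degree at most $\kappa=\max(3,e+1)^{n+1}$. This is a linear system with at most $D=(\kappa+1)^{n+1}$ equations, whose coefficients are affine in the parameters.

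On a given $Z$, compare the largest ranks of the coefficient matrix and of the augmented matrix. If they agree, vote YES and let $f$ be a minor of the coefficient matrix that witnesses its largest rank. Otherwise vote NO and take such a minor of the augmented matrix. As in Lemma 3.3, the vote is correct wherever $f\ne0$, so the test degree is at most $D$. The mistake bound is $O(Nn^2\log(e+1))$. For quadratic axioms this is $O(rn^4)$, whatever the number of premises and the length of the proofs.
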